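# On the number of power cones needed to identify symmetric $H^+$-tensors and $M$-tensors

Claude

*Autonomous unpublished manuscript*

**Abstract.** Shi and Zuluaga identify symmetric $H^+$-tensors of fixed order $m$ and dimension $n$, and compute the minimum $H$-eigenvalue of symmetric $M$-tensors, with $\Theta(n^m)$ three-dimensional power cones. We study how far this number can be lowered when the formulation may depend on the off-diagonal entries and must be exact for every diagonal. For fixed $m$, we show that $O(n^{\lfloor m/2\rfloor+1})$ power cones suffice for every tensor, and that almost every tensor needs $\Omega(n^{\lceil m/2\rceil})$, even if linear constraints are free. For odd $m$, the generic and worst-case numbers are therefore $\Theta(n^{(m+1)/2})$. For even $m$, a gap of at most a factor $n$ remains for a single tensor, but the order $n^{m/2+1}$ is exact when the off-diagonal part ranges over the convex hull of $n$ generic tensors. For fixed $n$ and growing $m$, the generic number of power cones is $\Theta(m^{(n-1)/2})$. We also give explicit families, including diagonal minus Hankel matrices, for which no cone can be saved.

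## 1 Introduction

A real tensor of order $m$ and dimension $n$ is an array $\mathcal A=(a_{i_1\dots i_m})$ with indices in $[n]=\{1,\dots,n\}$. It is *symmetric* if permuting the indices never changes an entry. We assume $m,n\ge2$ and write $\mathbb S_{m,n}$ for the space of symmetric tensors, whose dimension is
$$N=\binom{n+m-1}{m}.$$
Let $(\mathcal Ax^{m-1})_i=\sum a_{ii_2\dots i_m}x_{i_2}\cdots x_{i_m}$ and $\mathcal Ax^m=x^\top\mathcal Ax^{m-1}$. A number $\lambda$ is an *eigenvalue* of $\mathcal A$ if some nonzero $x\in\mathbb C^n$ satisfies $(\mathcal Ax^{m-1})_i=\lambda x_i^{m-1}$ for all $i$. It is an *$H$-eigenvalue* if $x$ can be taken real. The largest modulus of an eigenvalue is $\rho(\mathcal A)$, and the least $H$-eigenvalue is $\lambda_{\min}(\mathcal A)$.

Let $\operatorname{Diag}(d)$ be the diagonal tensor with diagonal $d\in\mathbb R^n$, and let $\mathcal I=\operatorname{Diag}(\mathbf 1)$. An *$M$-tensor* is a tensor $s\mathcal I-\mathcal D$ with $\mathcal D$ entrywise nonnegative and $s\ge\rho(\mathcal D)$. Suppose that $\mathcal A$ has diagonal $d$, and let $\mathcal B$ hold the absolute values of its off-diagonal entries. Then $\mathcal A$ is an *$H^+$-tensor* if $\operatorname{Diag}(d)-\mathcal B$ is an $M$-tensor.

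These tensors arise in spectral hypergraph theory, multilinear systems and polynomial optimization. Shi and Zuluaga (2020) characterized symmetric $H^+$-tensors by one geometric mean inequality for each distinct off-diagonal entry. This extends the matrix case (Boman et al., 2005; Ahmadi and Majumdar, 2019) and leads to a formulation with $(m-1)(N-n)$ three-dimensional power cones.

In their identification and eigenvalue problems the off-diagonal entries are data. The set being described is thus
$$\mathbb G(\mathcal B)=\{d\in\mathbb R^n:\operatorname{Diag}(d)-\mathcal B\text{ is an }M\text{-tensor}\},$$
and they show in their Section 4 that
$$\lambda_{\min}(\operatorname{Diag}(d)-\mathcal B)=\max\{\lambda:d-\lambda\mathbf 1\in\mathbb G(\mathcal B)\}.\tag{1}$$

In this work we ask how many cones are needed to describe $\mathbb G(\mathcal B)$. To cover optimization over $M$-tensors, we also let $\mathcal B$ vary in the convex hull of $p$ given nonnegative tensors. Table 1 summarizes the answers.

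| Setting | One inequality per entry | Enough for all data | Needed for almost all data |
|---|---|---|---|
| $m$ fixed and odd, $p=1$ | $n^m$ | $n^{(m+1)/2}$ | $n^{(m+1)/2}$ |
| $m\ge4$ fixed and even, $p=1$ | $n^m$ | $n^{m/2+1}$ | $n^{m/2}$ |
| $m=2$, $p=1$ | $n^2$ | $n^{3/2}$ | $n$ |
| $m$ fixed and even, $p=n$ | $n^m$ | $n^{m/2+1}$ | $n^{m/2+1}$ |
| $m$ fixed, $p=n^{m-1}$ | $n^m$ | $n^m$ | $n^m$ |
| $n$ fixed, $m\to\infty$, $p=1$ | $m^{n-1}$ | $m^{(n-1)/2}$ | $m^{(n-1)/2}$ |

*Table 1. Number of three-dimensional power cones, up to constant factors.*

The upper bounds come from explicit characterizations (Theorem 4 and Proposition 2). The lower bounds (Theorems 6 and 7) allow any number of auxiliary variables and linear constraints. For fixed $m$, they also allow exponential cones and all semialgebraic three-dimensional cones, and they hold for almost all uniform hypergraphs. Theorem 8 gives explicit families for which $m-1$ cones per nonzero entry is exactly optimal.

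Much work has gone into shortening the description of a single geometric mean inequality (Wang, 2022; Blanco and Martínez-Antón, 2023) and of sums of circuit polynomials (Averkov, 2019; Magron and Wang, 2020). Applied to $\mathbb G(\mathcal B)$, these methods still use at least one cone per nonzero off-diagonal entry. The geometric program of Friedland and Gaubert (2023) also has a term for each entry, and the semidefinite program of Hu et al. (2013) for even order uses a cone of dimension $\Theta(n^m)$. We know of no earlier exact formulation for general tensors whose cones have total dimension $o(n^m)$.

General lower bounds for conic formulations use chains of faces (Gouveia et al., 2013), neighborliness (Averkov, 2019; Saunderson, 2019) or algebraic degree (Fawzi and Safey El Din, 2018). We know of no earlier bound for $\mathbb G(\mathcal B)$ that is superlinear in $n$ for fixed $m$.

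Several of our ideas have older sources. Splitting monomials into two factors, and counting parameters to show that the resulting square root is optimal, come from polynomial evaluation (Paterson and Stockmeyer, 1973; Lovett, 2011). Multiplication does not preserve convexity, so our construction needs a further step. Lemma 1 is a local form of the factorization theorem of Gouveia et al. (2013); local expansions of lifts were used by Scheiderer (2018). Lemma 2 adapts Wigner's $2r+1$ rule from perturbation theory, by which a solution known to order $r$ determines a stationary value to order $2r+1$.

Section 2 collects notation and known results. Section 3 presents the smaller characterizations. Sections 4 and 5 prove the lower bounds for fixed and for large order. Section 6 treats the explicit families, and Section 7 contains final remarks.

## 2 Preliminaries

For a nonnegative integer vector $\alpha$ of length $n$, let $|\alpha|=\sum_i\alpha_i$ and $x^\alpha=\prod_ix_i^{\alpha_i}$. The set of such vectors with $|\alpha|=k$ is $\mathscr E_k$, and $e_i$ is the $i$th unit vector. The *form* of $\mathcal B\in\mathbb S_{m,n}$ is
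$$P(x)=\mathcal Bx^m=\sum_{\alpha\in\mathscr E_m}c_\alpha x^\alpha .$$
We allow a nonnegative tensor $\mathcal B$ to have a nonzero diagonal, which only translates $\mathbb G(\mathcal B)$.

**Theorem 1** (Qi, 2013, Thms. 1 and 2). *If $\mathcal D\in\mathbb S_{m,n}$ is nonnegative, then $\rho(\mathcal D)=\max\{\mathcal Dx^m:x\ge0,\ \sum_ix_i^m=1\}$.*

**Theorem 2** (Kannan et al., 2015, Thm. 4.9, for $M$-tensors). *If $\mathcal A\in\mathbb S_{m,n}$ is an $M$-tensor, then $\mathcal Ay^{m-1}\ge0$ for some $y\in\mathbb R^n_{++}$.*

**Proposition 1.** *Let $\mathcal B\in\mathbb S_{m,n}$ be nonnegative with form $P$, and let $d\in\mathbb R^n$. The following are equivalent.*

*(i) $d\in\mathbb G(\mathcal B)$.*

*(ii) $P(x)\le\sum_id_ix_i^m$ for all $x\ge0$.*

*(iii) Some $y\in\mathbb R^n_{++}$ satisfies $\partial_iP(y)\le md_iy_i^{m-1}$ for all $i$.*

*Proof.* Write $\operatorname{Diag}(d)-\mathcal B=s\mathcal I-\mathcal D$ with $\mathcal D\ge0$. For any such decomposition, Theorem 1 shows that $s\ge\rho(\mathcal D)$ is equivalent to (ii). Theorem 2 shows that (i) implies (iii), since $\nabla P(y)=m\mathcal By^{m-1}$. Finally, the arithmetic-geometric mean inequality gives $x^\alpha\le y^\alpha\sum_i\frac{\alpha_i}m(x_i/y_i)^m$. Multiplying by $c_\alpha$ and summing shows that (iii) implies (ii). ∎

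After rescaling its variables, the known characterization reads as follows. Here and below, variables with exponent zero are omitted.

**Theorem 3** (Shi and Zuluaga, 2020, Sec. 3). *For nonnegative $\mathcal B\in\mathbb S_{m,n}$, we have $d\in\mathbb G(\mathcal B)$ if and only if there are $v^\alpha_j\ge0$ with*
$$\prod_j(v_j^\alpha)^{\alpha_j/m}\ge c_\alpha\quad(\alpha\in\mathscr E_m),\qquad d_j\ge\sum_\alpha\frac{\alpha_j}mv_j^\alpha\quad(j\in[n]).$$

The *power cone* with exponent $\theta\in(0,1)$ is $\{z\in\mathbb R_+^2\times\mathbb R:z_1^\theta z_2^{1-\theta}\ge|z_3|\}$. A weighted geometric mean inequality with $k$ factors can be written with $k-1$ power cones (Chares, 2009, Sec. 4.1.2).

We call a set or map *definable* if it is first-order definable, with real parameters, in the real field with the exponential function. This structure is o-minimal (Wilkie, 1996), which has the following consequences (van den Dries, 1998, Chs. 4, 6 and 7).

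- A definable family of nonempty sets has a definable selection.
- For each finite $k$, a definable map on an open set is $C^k$ on a dense open subset.
- If $s<t$, the image of a definable map from a subset of $\mathbb R^s$ to $\mathbb R^t$ has measure zero.

An *admissible cone* is a definable closed convex cone in $\mathbb R^3$. Power cones, the exponential cone and closed convex semialgebraic cones in $\mathbb R^3$ are admissible.

**Definition 1.** For nonnegative $\mathcal B_1,\dots,\mathcal B_p\in\mathbb S_{m,n}$, let
$$\mathbb G=\Big\{(\mu,d)\in\mathbb R^p_+\times\mathbb R^n:\ \sum_l\mu_l=1,\ \ d\in\mathbb G\Big(\sum_l\mu_l\mathcal B_l\Big)\Big\}.$$
A *formulation* of $\mathbb G$ with cones $\mathbb K_1,\dots,\mathbb K_K$ is an identity
$$\mathbb G=\{g:\ \exists z\text{ such that }A_0(g,z)\ge0\text{ and }A_k(g,z)\in\mathbb K_k\text{ for }k\in[K]\},\tag{2}$$
where the maps $A_k$ are affine. Both $z$ and $A_0$ may have any finite number of components. We write $\kappa$ for the least $K$ possible with admissible cones, and $\kappa_{\rm pow}$ for the least $K$ possible with power cones.

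Clearly $\kappa\le\kappa_{\rm pow}$, and for $p=1$ the set $\mathbb G$ is a copy of $\mathbb G(\mathcal B_1)$. Throughout, $P_l$ is the form of $\mathcal B_l$. For tensors, "almost all" refers to Lebesgue measure on $p$-tuples of nonnegative symmetric tensors.

## 3 A smaller characterization of symmetric $H^+$-tensors

Theorem 3 bounds each monomial by pure powers in one step. We use two steps. The first replaces only one factor $x^\beta$ of a monomial by pure powers, so it is shared by all monomials with that factor. Few distinct monomials are then left for the second step.

**Definition 2.** A *splitting* is a pair of sets $\mathscr S\subseteq\mathscr E_1\cup\dots\cup\mathscr E_m$ and $\mathscr T\subseteq\mathscr E_0\cup\dots\cup\mathscr E_{m-1}$ with $\mathscr E_m\subseteq\mathscr S+\mathscr T$. For $\gamma\in\mathscr T$ and $i\in[n]$, let $\gamma^i=\gamma+(m-|\gamma|)e_i\in\mathscr E_m$.

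Given a splitting, fix numbers $c^l_{\beta\gamma}\ge0$, equal to zero unless $|\beta|+|\gamma|=m$, such that
$$P_l(x)=\sum_{\beta\in\mathscr S}\sum_{\gamma\in\mathscr T}c^l_{\beta\gamma}x^{\beta+\gamma}.$$

**Theorem 4.** *Let $\mu\in\mathbb R^p_+$ and $d\in\mathbb R^n$. Then $\operatorname{Diag}(d)-\sum_l\mu_l\mathcal B_l$ is an $M$-tensor if and only if there are $t_i^{l\beta}\ge0$ and $v_j^{i\gamma}\ge0$ satisfying*
$$\prod_i\big(t_i^{l\beta}\big)^{\beta_i/|\beta|}\ge\mu_l\qquad(l\in[p],\ \beta\in\mathscr S),\tag{3}$$
$$\prod_j\big(v_j^{i\gamma}\big)^{\gamma^i_j/m}\ge h_{i\gamma}:=\sum_{l,\beta}\frac{\beta_i}{|\beta|}\,c^l_{\beta\gamma}\,t_i^{l\beta}\qquad(i\in[n],\ \gamma\in\mathscr T),\tag{4}$$
$$d_j\ge d_j':=\sum_{i,\gamma}\frac{\gamma^i_j}m\,v_j^{i\gamma}\qquad(j\in[n]).\tag{5}$$
*Consequently, $\kappa_{\rm pow}\le(\min\{m,n\}-1)(p|\mathscr S|+n|\mathscr T|)$.*

*Proof.* Let $P=\sum_l\mu_lP_l$. Suppose that (3) and (4) hold. For $x\ge0$, the arithmetic-geometric mean inequality gives
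$$\mu_lx^\beta\le\sum_i\frac{\beta_i}{|\beta|}t_i^{l\beta}x_i^{|\beta|},\qquad h_{i\gamma}x^{\gamma^i}\le\sum_j\frac{\gamma_j^i}mv_j^{i\gamma}x_j^m.\tag{6}$$
Multiply the first inequality by $c^l_{\beta\gamma}x^\gamma$, sum, and apply the second. This yields
$$P(x)\le\sum_{i,\gamma}h_{i\gamma}x^{\gamma^i}\le\sum_jd'_jx_j^m.\tag{7}$$
Together with (5) and Proposition 1(ii), this proves sufficiency.

For necessity, take $y$ from Proposition 1(iii) and set
$$t_i^{l\beta}=\mu_l\,y^\beta/y_i^{|\beta|},\qquad v_j^{i\gamma}=h_{i\gamma}\,y^{\gamma^i}/y_j^m.$$
Then (3) and (4) hold with equality, so (7) holds for all $x\ge0$. Both inequalities in (6) are equalities at $x=y$. Hence $\sum_jd_j'x_j^m-P(x)$ attains its minimum over the orthant at the interior point $y$, and its gradient vanishes there. Thus
$$md_j'y_j^{m-1}=\partial_jP(y)\le md_jy_j^{m-1},$$
which is (5).

Finally, the right-hand sides of (3) and (4) are linear in the variables, and each product has at most $\min\{m,n\}$ factors. ∎

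**Example 1.** Let $m=3$, $p=1$, $\mathscr S=\mathscr E_2$ and $\mathscr T=\mathscr E_1$. Then $d\in\mathbb G(\mathcal B)$ if and only if there are nonnegative $t_{ij},v_{ik},w_{ik}$, with $t_{ii}=1$, such that
$$t_{ij}t_{ji}\ge1\quad(i<j),\qquad v_{ik}^{2/3}w_{ik}^{1/3}\ge\sum_jb_{ijk}t_{ij}\quad(i\ne k),$$
$$d_i\ge\sum_jb_{iji}t_{ij}+\sum_{k\ne i}\big(\tfrac23v_{ik}+\tfrac13w_{ki}\big)\quad(i\in[n]).$$
By (1), the minimum $H$-eigenvalue is obtained with $\frac32n(n-1)$ power cones. For $n=100$ this is $14{,}850$ cones, while $(m-1)(N-n)=343{,}200$.

### 3.1 Counting the power cones

We now choose the splitting. Part (ii) below is a variant of the monomial splitting of Lovett (2011), and part (iii) uses that of Paterson and Stockmeyer (1973).

**Corollary 1.** *The following bounds hold for all nonnegative $\mathcal B_1,\dots,\mathcal B_p\in\mathbb S_{m,n}$.*

*(i) For every integer $0\le r\le m-1$, we have $\kappa_{\rm pow}\le(m-1)(pn^{m-r}+n^{r+1})$.*

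*(ii) If $p=1$, then $\kappa_{\rm pow}\le(m+n)^4\sqrt N$.*

*(iii) If $p=1$, then $\kappa_{\rm pow}\le C_nm^{(n-1)/2}$, where $C_n$ depends only on $n$.*

*Proof.* For (i), take $\mathscr S=\mathscr E_{m-r}$ and $\mathscr T=\mathscr E_r$.

For (ii), let $\mathscr S_{k,s}$ consist of the vectors in $\mathscr E_s$ supported on $\{1,\dots,k\}$. Let $\mathscr T_{k,s}$ consist of those in $\mathscr E_{m-s}$ supported on $\{k,\dots,n\}$. Addition is injective on $\mathscr S_{k,s}\times\mathscr T_{k,s}$, so $|\mathscr S_{k,s}||\mathscr T_{k,s}|\le N$.

Given $\alpha\in\mathscr E_m$, walk from $(k,s)=(1,0)$ to $(n,m)$ by taking $\alpha_1$ unit steps in $s$, one step in $k$, then $\alpha_2$ steps in $s$, and so on. At every point visited, $\alpha\in\mathscr S_{k,s}+\mathscr T_{k,s}$. Along the walk, $|\mathscr S_{k,s}|=\binom{k+s-1}s$ grows from $1$ to $N$, by a factor of at most $m+n$ per step. Hence some visited point satisfies
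$$\sqrt N\le|\mathscr S_{k,s}|\le(m+n)\sqrt N.$$
Any point with this property has $s\ge1$ and $|\mathscr T_{k,s}|\le\sqrt N$. Let $\mathscr S$ and $\mathscr T$ be the unions over all such points, of which there are at most $mn$. Then
$$\kappa_{\rm pow}\le\min\{m,n\}\,mn(m+2n)\sqrt N\le(m+n)^4\sqrt N.$$

For (iii), we may assume $m>n^2$. Let $b=\lceil\sqrt m\rceil$, so that $n(b-1)<m$. Write $\alpha=\beta+\gamma$, where $\gamma$ is the coordinatewise remainder of $\alpha$ modulo $b$. Since $|\gamma|\equiv m\pmod b$, at most $b^{n-1}$ vectors $\gamma$ occur. The vector $\beta$ is nonzero, its coordinates are multiples of $b$, and $|\beta|$ takes at most $n$ values. So at most $n(m/b+1)^{n-1}$ vectors $\beta$ occur, and Theorem 4 gives the bound. ∎

For fixed $m$, the numbers of variables and linear constraints in (i) are also $O(pn^{m-r}+n^{r+1})$. The tensor entries still appear as coefficients in (4), so the saving is in variables and constraints, not in input length.

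For matrices, Corollary 1 does not improve the order $n^2$. A different first step does.

**Proposition 2.** *If $m=2$ and $p=1$, then $\kappa_{\rm pow}\le\frac32n\lceil\sqrt n\rceil$.*

*Proof.* Let $b=\lceil\sqrt n\rceil$, and partition $[n]$ into at most $b$ blocks $T$ of size at most $b$. Write $P=\sum_{i,T}x_i\ell_{iT}(x)$, where $\ell_{iT}$ is a linear form with nonnegative coefficients in the variables of $T$. Omit the zero forms. Introduce $t_{iT},t'_{iT}\ge0$ with $t_{iT}t'_{iT}\ge1$, which takes at most $nb$ cones. Then
$$H(x):=\tfrac12\sum_{i,T}\big(t_{iT}x_i^2+t'_{iT}\ell_{iT}(x)^2\big)\ge P(x)\qquad(x\ge0).$$
The coefficients of $H$ are nonnegative and linear in $(t,t')$, and each mixed monomial of $H$ lies within a block. By Theorem 3, the condition that $H(x)\le\sum_id_ix_i^2$ on the orthant takes at most $nb/2$ further cones. This condition implies $d\in\mathbb G(\mathcal B)$.

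Conversely, let $y$ satisfy Proposition 1(iii) for $P$, and set $t_{iT}=1/t'_{iT}=\ell_{iT}(y)/y_i$. Then $H(y)=P(y)$, so $\nabla H(y)=\nabla P(y)$. Hence $y$ also satisfies Proposition 1(iii) for $H$. ∎

## 4 Lower bounds for tensors of fixed order

For $u\in\mathbb R^n_{++}$, define
$$F_l(u)=P_l\big(u_1^{1/m},\dots,u_n^{1/m}\big).$$
These functions are homogeneous of degree one, so $\nabla F_l(u)^\top u=F_l(u)$. We first turn a formulation into a local identity in which the linear constraints no longer appear. We write $\mathbb K^*$ for a dual cone and $D$ for a Jacobian.

**Lemma 1.** *Suppose that $\mathbb G$ has a formulation with admissible cones $\mathbb K_1,\dots,\mathbb K_K$. Then there are an open ball $U\subseteq\mathbb R^n_{++}$ and $C^{m+1}$ maps $a_k^l:U\to\mathbb K_k$ and $q_k:U\to\mathbb K_k^*$ such that*
$$\nabla F_l(v)^\top u-F_l(u)=\sum_{k=1}^K\langle a^l_k(v),q_k(u)\rangle\qquad(u,v\in U,\ l\in[p]).\tag{8}$$
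*Moreover, at every point of $U$,*
$$\langle a_k^l,q_k\rangle=0,\qquad(Dq_k)^\top a_k^l=0,\qquad(Da_k^l)^\top q_k=0.\tag{9}$$

*Proof.* Let $Z$ be the set of feasible pairs $(g,z)$ in (2). Suppose that $A_k(Z)$ misses the relative interior of $\mathbb K_k$. It then lies in a proper face, which has dimension at most two and is therefore polyhedral. We replace that constraint by linear inequalities and put $a^l_k=q_k=0$. By averaging, some point of $Z$ is mapped into the relative interior of every remaining cone.

For $v\in\mathbb R^n_{++}$, Proposition 1(iii) with $y_i=v_i^{1/m}$ gives $(e_l,\nabla F_l(v))\in\mathbb G$. Choose a point of $Z$ above it, and let $a_k^l(v)$ be its image under $A_k$, including $k=0$.

For $u\in\mathbb R^n_{++}$, Proposition 1(ii) shows that the linear function $d^\top u-\sum_l\mu_lF_l(u)$ is nonnegative on $Z$. It vanishes above $(e_1,\nabla F_1(u))$. Conic duality applies, since the nonpolyhedral constraints satisfy the relative interior condition (Rockafellar, 1970, Thms. 23.8 and 23.9). It gives $q_0(u)\ge0$ and $q_k(u)\in\mathbb K_k^*$ such that
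$$d^\top u-\sum_l\mu_lF_l(u)=\sum_{k=0}^K\langle A_k(\mu,d,z),q_k(u)\rangle$$
for all $(\mu,d,z)$. Evaluating at the chosen points gives (8) with the extra term $k=0$.

All these choices can be made definably, so the maps are $C^{m+1}$ on some ball $U$. Every term on the right is nonnegative, and the left side vanishes for $u=v$. Thus every term attains its minimum, zero, at $u=v$. This proves (9).

It also gives $a^l_{0,j}(u)q_{0,j}(u)=0$ for each linear inequality $j$. Shrink $U$ so that each $q_{0,j}$ is either identically zero or everywhere positive. In the second case $a_{0,j}^l$ is identically zero for every $l$. Hence the term $k=0$ vanishes on $U\times U$. ∎

Expanding (8) directly to order $m$ would involve $\Theta(n^m)$ Taylor coefficients for each cone, which gives no bound. The next lemma shows that expansions of about half that order suffice. For an $m$-element set $I\subseteq[n]$, let $c_I^l$ be the coefficient of $\prod_{i\in I}x_i$ in $P_l$.

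**Lemma 2.** *Let $n\ge m$, let $r$ be an integer with $\lfloor m/2\rfloor\le r\le m-1$, and put*
$$R=p\binom nm,\qquad\nu=3\binom{n+r}r+3p\binom{n+m-r-1}{m-r-1}+3\binom{m+3}3.$$
*For every $K$ there is a polynomial map $\Phi:\mathbb R^{\nu K}\to\mathbb R^R$ of degree at most $m+2$, depending only on $m,n,p,r,K$, whose image contains $(c_I^l)_{l,I}$ whenever $\kappa\le K$.*

*Proof.* Add trivial constraints, if needed, to have exactly $K$ cones, and apply Lemma 1. Shrink $U$ so that every $Dq_k$ has constant rank. Fix $u^0=(y_1^m,\dots,y_n^m)\in U$ with $y>0$, and use the affine coordinates $\xi$ given by
$$u_i=y_i^m+my_i^{m-1}\xi_i.$$
Then $u_i^{1/m}=y_i+\xi_i+O(\xi_i^2)$. Only one monomial of degree $m$ contains all the variables of $I$. Therefore $c_I^l$ is the coefficient of $\prod_{i\in I}\xi_i$ in the Taylor expansion of $F_l$.

Let a hat denote the Taylor polynomial of order $r$ at $\xi=0$. Apply this truncation to (8) in the variable $u$, with $v$ fixed. The linear function $\nabla F_l(v)^\top u$ is unchanged because $r\ge1$. Now set $v=u$ and use (9) to obtain
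$$F_l-\hat F_l=\sum_k\langle a_k^l,\hat q_k\rangle=\sum_k\langle a_k^l,\hat q_k-q_k\rangle.\tag{10}$$

Fix $k$, drop it from the notation, and let $s$ be the rank of $Dq$. If $s=0$, then $\hat q=q$. If $s=3$, then $a^l=0$ by (9). In both cases the term vanishes.

Otherwise, the constant rank theorem lets us reorder the coordinates of $\mathbb R^3$ so that, near $u^0$,
$$q-q(u^0)=(\tau,\sigma),\qquad\sigma=\psi(\tau).$$
Here $\tau$ is a submersion into $\mathbb R^s$ and $\psi$ is of class $C^{m+1}$. The second identity in (9) then gives
$$a^l=\big(-D\psi(\tau)^\top w^l,\ w^l\big),$$
where $w^l$ consists of the last $3-s$ coordinates of $a^l$. Since $\hat\tau-\tau=O(\|\xi\|^{r+1})$, we get
$$\begin{aligned}\langle a^l,\hat q-q\rangle&=\langle w^l,\ \hat\sigma-\psi(\tau)-D\psi(\tau)(\hat\tau-\tau)\rangle\\&=\langle w^l,\ \hat\sigma-\psi(\hat\tau)\rangle+O(\|\xi\|^{2r+2}).\end{aligned}$$

We have $2r+2\ge m+1$ and $\hat\sigma-\psi(\hat\tau)=O(\|\xi\|^{r+1})$. So, with an error $O(\|\xi\|^{m+1})$, we may replace $w^l$ by its Taylor polynomial of order $m-r-1$. As $\hat\tau=O(\|\xi\|)$, we may also replace $\psi$ by its Taylor polynomial of order $m$.

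Substituting in (10), and padding with zero terms, gives
$$F_l=\hat F_l+\sum_{k=1}^K\sum_{j=1}^3w_{kj}^l(\xi)\,\Psi_{kj}\big(Q_k(\xi)\big)+O(\|\xi\|^{m+1}),\tag{11}$$
where

- $Q_k=\hat q_k-q_k(u^0)$ is a triple of polynomials of degree at most $r$;
- each $w_{kj}^l$ is a polynomial of degree at most $m-r-1$;
- each $\Psi_{kj}$ is a polynomial of degree at most $m$ in three variables.

These polynomials have $\nu K$ coefficients in total. The coefficient of $\prod_{i\in I}\xi_i$ in the double sum is a polynomial of degree at most $m+2$ in them, and we take it as the $(l,I)$ component of $\Phi$. Since $\deg\hat F_l<m$, equation (11) shows that this coefficient is $c_I^l$. ∎

To treat hypergraphs we need a bound on zero patterns. The *zero pattern* of a vector is the set of its vanishing coordinates.

**Theorem 5** (Rónyai et al., 2001, Thm. 1.1). *The values of a polynomial map $\mathbb R^s\to\mathbb R^R$ of degree at most $\delta$ have at most $\binom{\delta R+s}s$ zero patterns.*

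A *weighted adjacency tensor* of an $m$-uniform hypergraph is a symmetric tensor whose form is $\sum_Ic_I\prod_{i\in I}x_i$, where $I$ runs over the edges and all $c_I>0$.

**Theorem 6.** *For every $m\ge2$ there is $\eta_m>0$ with the following property. Let $n\ge m$, $p\ge1$ and $\lfloor m/2\rfloor\le r\le m-1$ be integers, and let $R=p\binom nm$. Then the bound*
$$\kappa\ge\eta_m\min\{pn^{m-r},\ n^{r+1}\}$$
*holds*

*(i) for almost all $(\mathcal B_1,\dots,\mathcal B_p)$;*

*(ii) for all but a fraction $2^{-R/2}$ of the $p$-tuples of $m$-uniform hypergraphs on $[n]$, with any choice of weighted adjacency tensors.*

*Proof.* Choose $\varepsilon\in(0,1)$, depending only on $m$, with $(\mathrm e(m+3)/\varepsilon)^\varepsilon\le\sqrt2$. Apply Lemma 2 with $K=\lfloor\varepsilon R/\nu\rfloor$, and let $s=\nu K\le\varepsilon R$.

Since $s<R$, the image of $\Phi$ has measure zero. So does its preimage under the linear surjection $(\mathcal B_l)_l\mapsto(c_I^l)_{l,I}$. By Theorem 5, the number of zero patterns in the image is at most
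$$\binom{(m+3)R}{s}\le\Big(\frac{\mathrm e(m+3)}\varepsilon\Big)^{\varepsilon R}\le2^{R/2}.$$
The $2^R$ tuples of hypergraphs have distinct zero patterns. Thus, outside the exceptions allowed in (i) and (ii), we have $\kappa\ge K+1>\varepsilon R/\nu$.

Finally, $R\ge p(n/m)^m$ and $\nu\le C(n^r+pn^{m-r-1})$, where $C$ depends only on $m$. The result follows from
$$\frac{pn^m}{n^r+pn^{m-r-1}}\ge\frac12\min\{pn^{m-r},\ n^{r+1}\}.\qquad∎$$

Corollary 1(i) and Theorem 6 involve the sum and the minimum of the same two quantities. They therefore match when these quantities are equal.

**Corollary 2.** *Let $n\ge m$ and $p=n^j$, where $0\le j\le m-1$ is an integer and $m-j$ is odd. Then*
$$\eta_m\,n^{(m+j+1)/2}\le\kappa\le\kappa_{\rm pow}\le2(m-1)\,n^{(m+j+1)/2},$$
*where the lower bound holds for almost all tuples and the upper bound holds for all tuples.*

*Proof.* Take $r=(m+j-1)/2$ in Corollary 1(i) and Theorem 6. ∎

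The case $j=0$ settles the order of growth for a single tensor of odd order. The case $j=1$ does so for $n$ tensors of even order. The case $j=m-1$ shows that Theorem 3 is optimal up to a constant factor for $n^{m-1}$ generic tensors. For a single tensor of even order, $r=m/2$ gives the bounds $n^{m/2}$ and $n^{m/2+1}$ of Table 1.

## 5 Lower bounds for tensors of large order

The constant in Theorem 6 deteriorates as $m$ grows. For power cones there is a bound that is uniform in $m$ and $n$.

**Theorem 7.** *Let $p=1$. For all $m,n\ge2$ and almost all nonnegative $\mathcal B\in\mathbb S_{m,n}$,*
$$\kappa_{\rm pow}>\tfrac13\big(\sqrt N-n-2\big).$$

*Proof.* Suppose that $\mathbb G$ has a formulation with $K$ power cones, whose exponents form a vector $\theta\in(0,1)^K$. Apply Lemma 1 and drop the index $l$. Put $s=n+1+3K$, and let $W\subseteq\mathbb R^s$ be the span of the vectors $(u,F(u),q_1(u),\dots,q_K(u))$ with $u\in U$. By (8) and linearity,
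$$\nabla F(v)^\top u-f=\sum_k\langle a_k(v),q_k\rangle\qquad\text{for all }(u,f,q)\in W\text{ and }v\in U.$$
If $u=v$ and all $q_k\in\mathbb K_k^*$, this gives $f\le F(v)$. Equality is attained at $(v,F(v),q(v))$. Hence
$$F(v)=\max\{f:(v,f,q)\in W,\ q_k\in\mathbb K_k^*\text{ for all }k\}\qquad(v\in U).\tag{12}$$

Write $W$ as the kernel of an $s\times s$ matrix $E$, and pick $u^0\in U$. A form is determined by its values on an open set. So, for a given triple $(E,\theta,u^0)$, at most one form $P$ satisfies (12) near $u^0$. This relation between $P$ and $(E,\theta,u^0)$ is definable.

Thus the tensors with $\kappa_{\rm pow}\le K$ lie in the image of a definable map with $s^2+K+n<(s+1)^2$ arguments. This image has measure zero whenever $n+2+3K\le\sqrt N$. ∎

With Corollary 1(ii), this places the generic value of $\kappa_{\rm pow}$ between $\frac13(\sqrt N-n-2)$ and $(m+n)^4\sqrt N$ for all $m$ and $n$. In fixed dimension the bounds match.

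**Corollary 3.** *Fix $n\ge2$ and let $p=1$. As $m\to\infty$, we have $\kappa_{\rm pow}=\Theta(m^{(n-1)/2})$ for almost all nonnegative $\mathcal B\in\mathbb S_{m,n}$, with constants depending only on $n$.*

*Proof.* Combine Theorem 7 and Corollary 1(iii) with $N=\Theta(m^{n-1})$. ∎

## 6 Families for which no cone can be saved

The preceding lower bounds count parameters and do not name a hard tensor. We now use the nonnegativity of the terms in (8) to obtain exact values for explicit families. A *matching* is a hypergraph whose edges are pairwise disjoint. A hypergraph is *acyclic* if its vertex-edge incidence graph is a forest.

**Theorem 8.** *Let $\mathscr M_1,\dots,\mathscr M_p$ be $m$-uniform matchings on $[n]$. Suppose that any two of them share no edge and have an acyclic union. If $\mathcal B_l$ is a weighted adjacency tensor of $\mathscr M_l$ for each $l$, then*
$$\kappa=\kappa_{\rm pow}=(m-1)\sum_l|\mathscr M_l|.$$

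*Proof.* Theorem 3, with the zero coefficients omitted, gives the upper bound.

For the lower bound, apply Lemma 1 and fix $u\in U$. Let $H_k^l$ be the Hessian at $u$ of the function $u'\mapsto\langle a_k^l(u),q_k(u')\rangle$. This function is minimized at $u$, so $H_k^l$ is positive semidefinite. Differentiating (8) and (9) gives
$$-\nabla^2F_l(u)=\sum_kH_k^l,\qquad(H_k^l)_{ij}=\langle a_k^l,\partial_{ij}q_k\rangle=-\langle\partial_ia_k^l,\partial_jq_k\rangle=\langle\partial_{ij}a_k^l,q_k\rangle.\tag{13}$$

We claim that, for fixed $k$, all nonzero matrices $H_k^l$ have the same one-dimensional range. Suppose that $H_k^{l_0}\ne0$. By (13), both $a_k^{l_0}(u)$ and $q_k(u)$ are nonzero. By (9), the vector $q_k(u)$ and the range of $Dq_k(u)$ lie in the plane orthogonal to $a_k^{l_0}(u)$. Therefore the subspace
$$Z_k=\{\xi\in\mathbb R^n:Dq_k(u)\xi\in\mathbb R\,q_k(u)\}$$
has codimension at most one. For every $l$ and every $\xi\in Z_k$, equations (9) and (13) give $H_k^l\xi=-(Da_k^l)^\top Dq_k\,\xi=0$. So each nonzero $H_k^l$ has range $Z_k^\perp$, which proves the claim.

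Next let $W_l$ be the range of $\nabla^2F_l(u)$. For $g(u)=\prod_{i\in I}u_i^{1/m}$ with $|I|=m$, we have
$$-\xi^\top\nabla^2g(u)\,\xi=\frac{g(u)}{m^2}\sum_{i<j,\ i,j\in I}\Big(\frac{\xi_i}{u_i}-\frac{\xi_j}{u_j}\Big)^2.$$
Replace each hyperedge by a path through its vertices. Then $W_l$ is spanned by the vectors $e_i/u_i-e_j/u_j$, where $ij$ runs over the path edges coming from $\mathscr M_l$. The paths coming from one or two of the matchings form a forest, so the corresponding vectors are linearly independent. Hence
$$\dim W_l=(m-1)|\mathscr M_l|,\qquad W_l\cap W_{l'}=\{0\}\quad(l\ne l').$$

Since the sum in (13) has positive semidefinite terms, the range of $H_k^l$ lies in $W_l$. By the claim, each $k$ therefore has $H_k^l\ne0$ for at most one $l$. Each $l$ needs at least $\dim W_l$ such indices $k$, because the terms have rank at most one. Thus $K\ge\sum_l\dim W_l$. ∎

**Example 2** (Diagonal minus Hankel matrices). Let $m=2$ and
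$$\mathscr M_l=\{\{i,j\}:i<j,\ i+j=l\},\qquad3\le l\le2n-1.$$
With unit weights, $\mathbb G$ describes the $M$-matrices with diagonal $d$ and off-diagonal entries $-\mu_{i+j}$. A cycle in $\mathscr M_l\cup\mathscr M_{l'}$ would alternate between the two matchings. Each successive pair of steps would then shift the current vertex by the same number $l'-l\ne0$, so the cycle could not close.

By Theorem 8, exactly $\binom n2$ cones are needed, although $\mathbb G$ has only $3n-3$ variables. The forms $P_l$ can all be evaluated with $O(n)$ nonscalar multiplications, by squaring a univariate polynomial through interpolation. The lower bound here is therefore due to convexity and not to the cost of evaluating the forms.

## 7 Conclusions

When the off-diagonal entries are fixed, the power cone characterization of symmetric $H^+$-tensors can be reduced to roughly the square root of its number of cones. For almost all tensors, the exact order is $n^{(m+1)/2}$ for fixed odd $m$, and $m^{(n-1)/2}$ for fixed $n$. When the off-diagonal entries vary, the saving can disappear, as it does for $n^{m-1}$ generic tensors and for diagonal minus Hankel matrices.

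We have not determined the worst case for a single tensor of fixed even order. Its order lies between $n$ and $n^{3/2}$ for matrices, and between $n^{m/2}$ and $n^{m/2+1}$ for $m\ge4$. We also have no explicit single tensor that attains the bound of Theorem 6 for $m\ge3$, and we have not tested the new formulations numerically.
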